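\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The limit of nonnegative step sizes for stochastic gradient descent\\ on smooth finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithmic step size of Soheil Shamaee, Fathi Hafshejani and Saeidian gives stochastic gradient descent (SGD) the same $O(1/\sqrt T)$ rate as older schedules. We determine how much any other nonnegative step size could gain in the worst case. For every $n\ge2$ and every $\eps$ that is small compared with $\sigma$ and $\sqrt{L\Delta}$, we construct a single average of $n$ $L$-smooth functions, with gradient variance at most $\sigma^2$ and initial gap at most $\Delta$, on which \emph{every} run of single-sample SGD needs
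\[
\Omega\Big(\min\Big\{\frac{L\Delta\sigma^2}{\eps^4},\ \frac{\sqrt n\,L\Delta\sigma}{\eps^3}\Big\}\Big)
\]
steps to reach gradient norm $\eps$. The step sizes may be arbitrarily large, and both they and the samples may be chosen with full knowledge of the objective. We prove corresponding bounds for the iterates on convex problems and, for step sizes at most $1/\mu$, on $\mu$-strongly convex and $\mu$-Polyak--\L{}ojasiewicz problems. If samples are drawn with replacement and the schedule is independent of them, the first term of the minimum is necessary even for $n=2$. A capped logarithmic step size with warm restarts, combined with reshuffling when the second term is smaller, attains these bounds up to constant factors and, in the last two classes, the usual additive logarithmic term.
\end{abstract}

\section{Introduction}
Since the work of Robbins and Monro \cite{robbins}, much effort has gone into choosing the step size of stochastic gradient descent (SGD). The proposals include cyclical step sizes \cite{smith}, cosine decay with warm restarts \cite{sgdr}, exponential and step decay \cite{li,wang}, and the Armijo line search \cite{vaswani}. On smooth non-convex functions with bounded gradient variance, their guarantees do not improve on the $O(1/\sqrt T)$ rate that Ghadimi and Lan \cite{ghadimi} obtained with a constant step size.

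Soheil Shamaee, Fathi Hafshejani and Saeidian \cite{source} introduced the logarithmic step size $\eta_t=\eta_0(1-\ln t/\ln T)$ for finite sums. They proved the same rate for it and compared it experimentally with nine other methods. They left the convex, strongly convex and Polyak--\L{}ojasiewicz (PL) cases open. In their comparison every method is tuned on the problem being solved, and some methods react to the observed losses. This suggests the question that we study. Suppose that the designer of the step size knows the objective completely, may restart with steps of any size, and may even select the training samples. How fast can SGD be made?

Existing lower bounds do not answer this question. Drori and Shamir \cite{drori} proved an $\Omega(\eps^{-4})$ bound for step sizes that depend on norms and inner products of past iterates and gradients. Their objective is built after the rule is fixed, and its noise changes with the iteration. Objectives are also tailored to the schedule in the recent lower bound of Ma and Chen \cite{ma} for gradient descent. Nguyen et al.\ \cite{nguyen} bounded the expected error of step size sequences in the strongly convex case, and Grimmer and Shen \cite{grimmer} found minimax optimal schedules in the convex case. Oracle bounds such as those of Arjevani et al.\ \cite{arjevani} use the randomness of the samples. Moreover, no bound valid for all algorithms can describe SGD on smooth finite sums, since variance reduction needs only $O(n+\sqrt nL\Delta/\eps^2)$ gradients \cite{spider}.

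The order of the samples does matter. Mishchenko et al.\ \cite{mish} showed that random reshuffling needs $O(nL\Delta/\eps^2+\sqrt nL\Delta\sigma/\eps^3)$ steps. Lower bounds in the convex and strongly convex cases are known for random permutations \cite{safran,rajput20,cha,liu}, and in the strongly convex and PL cases for arbitrary permutations \cite{rajput22,cha}. These bounds assume a constant step size; see also the recent summary in \cite{rrsurvey}. Ahn et al.\ \cite{ahn} raised the problem of extending shuffling lower bounds to varying step sizes.

We give an answer in all four function classes. It is expressed through two numbers, listed in Table \ref{tab}. The number $K$ is the usual iteration count of gradient descent without logarithms, and $\rho$ is a noise-to-accuracy ratio. Up to the qualifications stated below, the best schedule needs order $K\rho^2$ steps, and the best run of any kind needs order $K\min\{\rho^2,\sqrt n\rho\}$ steps.

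\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Class & Step sizes & $K$ & $\rho$ & $K\rho^2$ & $K\sqrt n\rho$\\
\hline
Non-convex (NC) & $[0,\infty)$ & $\frac{L\Delta}{\eps^2}$ & $\frac{\sigma}{\eps}$ & $\frac{L\Delta\sigma^2}{\eps^4}$ & $\frac{\sqrt nL\Delta\sigma}{\eps^3}$\\
Convex (C) & $[0,\infty)$ & $\frac{LD^2}{\eps}$ & $\frac{\sigma}{\sqrt{L\eps}}$ & $\frac{\sigma^2D^2}{\eps^2}$ & $\frac{\sqrt{nL}\,\sigma D^2}{\eps^{3/2}}$\\
Strongly convex (SC) & $[0,1/\mu]$ & $\frac L\mu$ & $\frac{\sigma}{\sqrt{L\eps}}$ & $\frac{\sigma^2}{\mu\eps}$ & $\frac{\sqrt{nL}\,\sigma}{\mu\sqrt\eps}$\\
PL & $[0,1/\mu]$ & $\frac L\mu$ & $\frac{\sigma}{\sqrt{\mu\eps}}$ & $\frac{L\sigma^2}{\mu^2\eps}$ & $\frac{\sqrt nL\sigma}{\mu^{3/2}\sqrt\eps}$\\
\hline
\end{tabular}
\caption{The step sizes covered by the lower bounds, and the resulting complexities. The target is $\|\nabla f\|\le\eps$ in the first row and $f-f^*\le\eps$ in the others.}
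\label{tab}
\end{table}

\subsection{Contribution}
The lower bounds assume that $K$ and $\rho$ exceed an absolute constant, and that $\Delta/\eps$ does so in the classes SC and PL. Step sizes range over the intervals in Table \ref{tab}.
\begin{itemize}
\item In each class we construct one finite sum on which no choice of step sizes and samples produces an $\eps$-accurate iterate in fewer than $cK\min\{\rho^2,\sqrt n\rho\}$ steps (Theorem \ref{main}). The statement is deterministic, and the components differ only by linear functions. The same bound on the gradient budget holds for arbitrarily weighted mini-batches of size at most $\min\{n/2,c\rho^2\}$.
\item For single samples drawn with replacement, every schedule that is independent of the samples needs $cK\rho^2$ steps to succeed with probability $1/2$ (Theorem \ref{sched}). This holds for all $n\ge2$, even if the schedule is tuned to the objective.
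\item In the classes NC and C, the first bound extends to a momentum buffer with a fixed parameter $\beta<1$. The constants and the admissible batch size then depend on $\beta$ (Corollary \ref{mom}).
\item A capped logarithmic step size with warm restarts attains both single-sample bounds, using reshuffling for the term $K\sqrt n\rho$ (Theorem \ref{upper}). In the classes SC and PL it needs $O(K\ln(\Delta/\eps))$ further steps. This part follows from known one-step inequalities. We include it to establish tightness and to treat the cases left open in \cite{source}.
\end{itemize}

Our constructions use several earlier ideas. That fluctuations create a systematic drift on a non-quadratic function underlies the constant step size bounds in \cite{rajput20,woodworth}. Our chain of coordinates is a variant of the one of Carmon et al.\ \cite{carmon}, and chains were used for PL functions by Yue et al.\ \cite{yue}. Locating the front of a chain through the norm of its tail is taken from \cite{arjevani}. The new ingredients are a convex function on which no step can act as a shortcut (Lemma \ref{key}), and a coupling that makes SGD pay the cost of this function again and again along the chain.

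Section 2 states the problem and defines the hard objectives. Section 3 contains the algorithm, its analysis and the lower bounds. Section 4 compares the results with existing methods and bounds, and Section 5 concludes. The lemmas are proved in Appendix A.

Our notation is as follows:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$.
\item For iteration indices, $[s,t)$ denotes $\{s,\dots,t-1\}$.
\item $c$ and $C$ are positive constants that may change from line to line. They are absolute, except in Corollary \ref{mom}. We write $a\asymp b$ if $cb\le a\le Cb$.
\end{itemize}

\section{Problem Set-Up}
Let $n\ge2$. The problem is
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
with a starting point $x_1$ and optimal value $f^*=\inf f$. We work under three assumptions.
\begin{itemize}
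\item \textbf{Assumption 1.} Each $\nabla f_i$ is $L$-Lipschitz.
\item \textbf{Assumption 2.} $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
\item \textbf{Assumption 3.} The problem belongs to one of these classes:
\begin{itemize}
\item[NC:] $f(x_1)-f^*\le\Delta$.
\item[C:] each $f_i$ is convex, and $\|x_1-x^*\|\le D$ for a minimizer $x^*$ of $f$.
\item[SC:] each $f_i$ is $\mu$-strongly convex, and $f(x_1)-f^*\le\Delta$.
\item[PL:] $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, and $f(x_1)-f^*\le\Delta$.
\end{itemize}
\end{itemize}
A point $x$ is an \emph{$\eps$-solution} if $\|\nabla f(x)\|\le\eps$ in the class NC, and if $f(x)-f^*\le\eps$ in the other classes. The numbers $K$ and $\rho$ are those of Table \ref{tab}.

A \emph{run with batch size $b$} is any sequence satisfying
\begin{equation}\label{run}
x_{t+1}=x_t-\eta_tg_t,\qquad g_t=\sum_{i=1}^n\pi_{t,i}\nabla f_i(x_t).
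\end{equation}
Here $\pi_t$ is a probability vector with at most $b$ nonzero entries, and $\eta_t\ge0$. In the classes SC and PL we also require $\eta_t\le1/\mu$. Nothing is assumed about how $\eta_t$ and $\pi_t$ are selected. For $b=1$ the update is $x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t)$.

\subsection{The New Objectives}
The basic object is a convex funnel in the variables $u=(w,y)\in\R\times\R^m$. Near the axis $y=0$, a gradient step lowers $w$ very slowly. Away from the axis it raises $w$ much faster. The sampling noise acts on $y$. A long step therefore throws the iterate off the axis, and the way back costs more in $w$ than the step gained.

Fix $0<\delta\le1/600$ and put $R=9/\delta$. We take $\delta=1/600$ everywhere except in Corollary \ref{mom}.

\begin{definition}
Let $\mathcal B$ be the closed unit ball in $\R\times\R^m$ with center $(-(1-\delta),0)$. The funnel is
\begin{equation}\label{funnel}
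h(u)=\max_{g\in\mathcal B}\Big\{\langle g,u\rangle-\frac12\|g\|^2\Big\}.
\end{equation}
\end{definition}

This is a tilted Huber function. The next lemma lists the properties that we need.

\begin{lemma}\label{hprop}
The function $h$ is convex, $h\ge0=h(0)$, and $\nabla h$ is $1$-Lipschitz with $\|\nabla h\|\le2$. Moreover:
\begin{itemize}
\item[(a)] $\partial_wh\le\delta$ and $\|\nabla_yh\|\le1$ everywhere.
\item[(b)] $\partial_wh(w,y)\le-1/3$ if $\|y\|>2w_++2$.
\item[(c)] If $h(u)\le8$, then $\|u\|\le R$. If $h(u)>2$, then $\|\nabla h(u)\|\ge\delta$.
\end{itemize}
\end{lemma}

For the classes NC and PL, the funnel controls a chain of coordinates $z\in\R^{2N}$. Define
\[
\Psi(s)=\int_{-\infty}^s\big(4-16|t-\tfrac34|\big)_+dt,\qquad
\Phi(s)=\int_{-\infty}^s\big(3-|t+1|\big)_+dt .
\]
Thus $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, $0\le\Psi'\le4$ and $0\le\Phi\le9$. Also $9-\Phi(s)=\frac12(2-s)_+^2$ for $s\ge-1$. With $z_0=1$ and $z_{\ge j}=(z_j,\dots,z_{2N})$, let
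\begin{align*}
F(z)&=\sum_{j=1}^{2N}\Big[9-\Psi(z_{j-1})\Phi(z_j)+\tfrac12(z_j)_-^2\Big],\\
B(z)&=1+\sum_{j=1}^{2N}2z_j\Psi(z_{j-1})\big(1-\Psi(2\|z_{\ge j}\|)\big).
\end{align*}
Adding $B$ to $F$ cancels the derivative in the first untouched coordinate. We add it whenever $u$ is away from the bottom of the funnel.

\begin{definition}\label{objs}
Let $0\le\lambda\le1$. For a real number $A\ge1$, the \emph{stretched funnel} is
\begin{equation}\label{cvx}
\hat f(x)=h(w,y)+\frac\lambda2\|x\|^2,\qquad x=(\sqrt A\,w,\,y),
\end{equation}
started at $w=10R$, $y=0$. For an integer $N\ge1$, the \emph{gated chain} is
\begin{equation}\label{chain}
\hat f(x)=F(z)+\Psi\big(h(u)/8\big)B(z)+h(u)+\frac\lambda2\|u\|^2,\qquad x=(z,u),
\end{equation}
started at $x=0$. For the gated chain we set $A=1$.
\end{definition}

\begin{lemma}\label{fprop}
There are absolute constants $L_0$ and $G$, and a constant $C_1$ depending only on $\delta$, with the following properties. Both objectives have an $L_0$-Lipschitz gradient and minimum value $0$. For the gated chain:
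\begin{itemize}
\item[(a)] $\nabla_u\hat f=a\nabla h(u)+\lambda u$, where $a=a(x)\in[1,2]$.
\item[(b)] $\hat f(0)\le18N$. If $z_{\ge N}=0$, then $\hat f(x)>2N$ and $\|\nabla\hat f(x)\|\ge\delta$.
\item[(c)] If $\lambda\le1/(C_1N)$, then $\|\nabla\hat f\|^2\ge2\lambda\hat f$ everywhere.
\item[(d)] If $z_{\ge j}=0$, then $\partial_{z_j}\hat f=-2\Psi(z_{j-1})\big(1-\Psi(h(u)/8)\big)$, and $\partial_{z_l}\hat f=0$ for all $l>j$.
\item[(e)] If $|z_j|\le1/2$, then $|\partial_{z_j}\hat f|\le G$.
\end{itemize}
\end{lemma}

It remains to define the components. Let $m\in[2,n]$ be even and let $\rho_0>0$. Divide $\{1,\dots,n\}$ into groups $\mathcal G_1,\dots,\mathcal G_m$ whose sizes differ by at most one. With $e_1,\dots,e_m$ the standard basis of $\R^m$, set
\begin{equation}\label{noise}
\hat f_i(x)=\hat f(x)+\langle\xi_i,y\rangle,\qquad
\xi_i=\rho_0\frac{\lfloor n/m\rfloor}{|\mathcal G_j|}\Big(e_j-\frac1m\mathbf 1\Big)\quad\text{for }i\in\mathcal G_j .
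\end{equation}
Then $\sum_i\xi_i=0$ and $\|\xi_i\|\le\rho_0$. Put $\nu=\rho_0/\sqrt m$. Given any $m/2$ of the groups, let $v$ be the unit vector with entries $1/\sqrt m$ at these groups and $-1/\sqrt m$ at the others. Since $\lfloor n/m\rfloor/|\mathcal G_j|\in[\frac12,1]$, we have
\begin{equation}\label{sign}
\langle v,\xi_i\rangle\in[\nu/2,\nu]\ \text{ in the chosen groups},\qquad
\langle v,\xi_i\rangle\in[-\nu,-\nu/2]\ \text{ in the others}.
\end{equation}

\section{Algorithm and convergence}
Algorithm \ref{alg} is a version of the warm restart scheme of \cite{source}. A \emph{round} consists of $\omega$ single-sample steps with a common step size. If $\omega=1$, the sample is drawn uniformly with replacement. If $\omega=n$, the round is one pass through a fresh uniformly random permutation. The logarithmic step size is capped at $1/(4L\omega)$. Each cycle ends at a round drawn with probability proportional to its step size, which is the output distribution used in \cite{source}.

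\begin{algorithm}[t]
\caption{SGD with capped logarithmic step size and warm restarts}
\label{alg}
Set $l=1$ in the classes NC and C, and $l=\lceil\log_2(\Delta/\eps)\rceil$ in the classes SC and PL\;
\For{$j=l-1,\dots,0$}{
Set $\rho_j=2^{-j/2}\rho$\;
If reshuffling is allowed and $\rho_j^2>n$, set $\omega=n$, $M=\sqrt n\rho_j$; otherwise set $\omega=1$, $M=1+\rho_j^2$\;
Set $T_j=\lceil60000KM/\omega\rceil$ and $\gamma_t=\min\big\{\frac{\ln(T_j/t)}{576LM},\frac1{4L\omega}\big\}$ for $1\le t\le T_j$\;
Draw $\tau\in\{1,\dots,T_j\}$ with probability proportional to $\gamma_\tau$\;
From the current point, perform rounds with step sizes $\gamma_1,\dots,\gamma_{\tau-1}$\;
If $\omega=n$ and the class is C or SC, perform one more round with step size $\gamma_\tau$\;
}
Return the current point\;
\end{algorithm}

\subsection{Convergence results for the logarithmic step size}
The following inequalities are standard for $\omega=1$. For $\omega=n$ they are, up to constants, those behind Theorems 3 and 4 of \cite{mish}.

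\begin{lemma}\label{round}
Let Assumptions 1 and 2 hold, and let a round with step size $\gamma\le1/(4L\omega)$ lead from $x$ to $x^+$. Put $\mathcal N(\gamma)=L\gamma\sigma^2$ if $\omega=1$, and $\mathcal N(\gamma)=nL^2\gamma^2\sigma^2$ if $\omega=n$. Then
\[
\frac{\gamma\omega}4\|\nabla f(x)\|^2\le f(x)-\E f(x^+)+2\gamma\omega\mathcal N(\gamma).
\]
If the $f_i$ are convex and $x^*$ minimizes $f$, then, with $x'=x$ for $\omega=1$ and $x'=x^+$ for $\omega=n$,
\[
\gamma\omega\,\E[f(x')-f^*]\le\|x-x^*\|^2-\E\|x^+-x^*\|^2+2\gamma\omega\mathcal N(\gamma)/L .
\]
\end{lemma}

\begin{theorem}\label{upper}
Let Assumptions 1--3 hold with $K,\rho\ge1$, and with $\Delta\ge2\eps$ in the classes SC and PL. The output $\bar x$ of Algorithm \ref{alg} satisfies $\E\|\nabla f(\bar x)\|^2\le\eps^2$ in the class NC, and $\E f(\bar x)-f^*\le\eps$ in the other classes. The number of steps is at most $CK\min\{\rho^2,\sqrt n\rho\}$ if reshuffling is allowed, and at most $CK\rho^2$ otherwise. In the classes SC and PL, the term $CK\ln(\Delta/\eps)$ is to be added to these counts.
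\end{theorem}

\begin{proof}
Consider cycle $j$ and put $\gamma=1/(576LM)$. Since $M\ge\omega$, we have $\gamma_t\ge\gamma$ for $t\le T_j/e$. Hence $\sum_t\gamma_t\ge\gamma T_j/6$. Also $\sum_t\gamma_t^k\le\gamma^k\int_0^{T_j}\ln^k(T_j/t)\,dt=k!\,\gamma^kT_j$. It follows that
\[
\omega\sum_t\gamma_t\ge\frac{16K}L,\qquad
\frac{\sum_t\gamma_t\mathcal N(\gamma_t)}{\sum_t\gamma_t}\le36\,\mathcal N(\gamma)\le\frac{\sigma^2}{16\rho_j^2}.
\]
Let the cycle lead from $x$ to $\bar x$. Summing Lemma \ref{round} over all $T_j$ rounds gives
\[
\E\|\nabla f(\bar x)\|^2\le\frac{L(f(x)-f^*)}{4K}+\frac{\sigma^2}{2\rho_j^2}\quad\text{(NC, PL)},\qquad
\E f(\bar x)-f^*\le\frac{L\|x-x^*\|^2}{16K}+\frac{\sigma^2}{8L\rho_j^2}\quad\text{(C, SC)}.
\]
This proves the accuracy claim for NC and C. For PL we apply the PL inequality, and for SC we use $\|x-x^*\|^2\le2(f(x)-f^*)/\mu$. In both cases
\[
\E f(\bar x)-f^*\le\tfrac18(f(x)-f^*)+\tfrac142^j\eps .
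\]
By induction, the expected gap after cycle $j$ is at most $2^j\eps$.

Cycle $j$ takes at most $CKM$ steps. With reshuffling, $M\le1+2^{-j/2}\min\{\rho^2,\sqrt n\rho\}$. Without it, $M=1+2^{-j}\rho^2$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Lower bound for all step sizes and sample orders}
Consider a run (\ref{run}) on the components (\ref{noise}), for either objective of Definition \ref{objs}. In the three lemmas of this subsection we assume
\begin{equation}\label{standing}
\nu\ge16,\qquad m\ge2b,\qquad\lambda\le\frac\delta{2RA},\qquad\eta_k\ge0,\qquad\lambda\eta_k\le1 .
\end{equation}
The first lemma records all that we use about the motion of $u_k=(w_k,y_k)$.

\begin{lemma}\label{dyn}
We have
\begin{equation}\label{rec}
w_{k+1}=(1-\lambda\eta_k)w_k-\eta_kp_k/A,\qquad y_{k+1}=(1-\lambda\eta_k)y_k-\eta_kd_k,
\end{equation}
where the following hold with $\ell=\lfloor m/(2b)\rfloor\ge1$:
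\begin{itemize}
\item[(P1)] $p_k\le2\delta$ always, and $p_k\le-150\delta$ if $\|y_k\|>2(w_k)_++2$.
\item[(P2)] For every interval $I$ of at most $\ell$ steps there is a unit vector $v$ such that $\langle v,d_k\rangle\ge\nu/4$ for $k\in I$, and $\langle v,d_k\rangle\ge-5\nu/4$ for all $k$.
\end{itemize}
\end{lemma}

We remove the damping by discounting. For an interval $[s,t)$ put
\[
P_k=\prod_{j=k}^{t-1}(1-\lambda\eta_j),\qquad\tilde u_k=(\tilde w_k,\tilde y_k)=P_ku_k,\qquad\tilde\eta_k=P_{k+1}\eta_k .
\]
Then $0\le P_s\le\dots\le P_t=1$, and
\begin{equation}\label{disc}
\tilde w_{k+1}=\tilde w_k-\tilde\eta_kp_k/A,\qquad\tilde y_{k+1}=\tilde y_k-\tilde\eta_kd_k,\qquad\lambda\tilde\eta_k=P_{k+1}-P_k .
\end{equation}
For $\lambda=0$ the tildes can be ignored. We call $k\in\{s,\dots,t\}$ \emph{near} if $\|\tilde y_k\|\le10R$, and \emph{far} otherwise.

\begin{definition}
The interval $[s,t)$ is a \emph{passage} if $\|u_t\|\le R$, $\tilde w_s\ge-R$, and at least one of the inequalities $\tilde w_s>4R$ and $\sum_{k\in[s,t)}\tilde\eta_k\ge AR/\delta$ holds.
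\end{definition}

The second lemma shows that a successful run must contain passages.

\begin{lemma}\label{need}
For the stretched funnel, if $\hat f(x_t)\le1$, then $[1,t)$ is a passage. For the gated chain, if $z_{\ge N}\ne0$ at time $t$, then $[1,t)$ contains $\lfloor(N-1)/q\rfloor$ disjoint passages, where $q=\lceil4GR/\delta\rceil$.
\end{lemma}

The third lemma is the core of the argument. On the last part of a passage the step sizes have a large sum, and half of this sum must be collected near the axis in small amounts.

\begin{lemma}\label{key}
Let $[s,t)$ be a passage of a sequence that satisfies (\ref{rec}), (P1) and (P2) for some $\ell\ge1$. There is an interval $J=[r,t)\subseteq[s,t)$ such that $S:=\sum_{k\in J}\tilde\eta_k\ge50AR$, and every partition $\mathcal I$ of $J$ into intervals of at most $\ell$ steps satisfies
\begin{equation}\label{keyineq}
\sum_{I\in\mathcal I}\min\Big\{\sum_{k\in I,\ k\text{ near}}\tilde\eta_k,\ \frac{80R}\nu\Big\}\ge\frac S2 .
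\end{equation}
In particular, $t-s\ge A\nu\ell/8$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Fix one of the four classes, its parameters, an accuracy $\eps$, and integers $n,b$ with $1\le b\le n/2$. Suppose that $K\ge C$ and $\rho^2\ge Cb$, and that $\Delta\ge C\eps$ in the classes SC and PL. Then there is a problem satisfying Assumptions 1--3 such that, for every run (\ref{run}) with batch size $b$, none of $x_1,\dots,x_{T+1}$ is an $\eps$-solution unless
\begin{equation}\label{bound}
bT\ge cK\min\{\rho^2,\sqrt n\rho\}.
\end{equation}
Each $f_i-f$ is linear, with gradient norm at most $\sigma$. In the classes C and SC the dimension is at most $n+1$. In the classes NC and PL it is $O(K+n)$, and the conclusion also holds for all linear combinations of $x_1,\dots,x_{T+1}$.
\end{theorem}

\begin{proof}
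For a scale $V>0$ define
\[
f_i(x)=V\hat f_i\Big(\sqrt{\tfrac{L}{L_0V}}\;x\Big),\qquad\rho_0=\sigma\sqrt{\tfrac{L_0}{LV}},
\]
and rescale the starting point accordingly. Gradients are multiplied by $\sqrt{LV/L_0}$, so Assumptions 1 and 2 hold. A run on the $f_i$ with step sizes $\eta_t$ corresponds to a run on the $\hat f_i$ with step sizes $\eta_tL/L_0$. A strong convexity or PL constant $\lambda$ becomes $\lambda L/L_0$. We choose the parameters as follows, using Lemmas \ref{hprop} and \ref{fprop}.
\begin{itemize}
\item[NC:] Take the gated chain with $\lambda=0$, $V=4L_0\eps^2/(\delta^2L)$ and $N=\lfloor\Delta/(18V)\rfloor$. The initial gap is at most $\Delta$. If $z_{\ge N}=0$, then $\|\nabla f\|\ge2\eps$.
\item[PL:] Take the gated chain with $\lambda=L_0/K$, $N=\lfloor K/(C_1L_0)\rfloor$ and $V=\eps/(2N)$. Then $f$ is $\mu$-PL and the initial gap is at most $9\eps$. If $z_{\ge N}=0$, then $f-f^*>\eps$.
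\item[C:] Take the stretched funnel with $\lambda=0$, $V=\eps$ and $A=K/(100R^2L_0)$. The starting point is at distance $D$ from the minimizer $0$.
\item[SC:] Take the stretched funnel with $\lambda=L_0/K$, $V=\eps$ and $A=\delta/(2R\lambda)$. Each $f_i$ is $\mu$-strongly convex. The initial gap is at most $\eps(10R\delta+50\lambda AR^2)=315\eps$.
\end{itemize}
If $C$ is large enough, Assumption 3 holds, $A\ge1$ and $\lambda\le\delta/(2RA)$. In each case $\rho_0\asymp\rho$. We have $N\asymp K$ for the gated chain, and $A\asymp K$ for the stretched funnel. When $\lambda>0$, the condition $\eta_t\le1/\mu$ is exactly the last condition of (\ref{standing}) for the rescaled run.

Let $m$ be the largest even integer not exceeding $\min\{n,\rho_0^2/256\}$. Then $\nu\ge16$ and $m\ge2b$, so (\ref{standing}) holds. Moreover $m\ge\frac12\min\{n,\rho_0^2/256\}$ and $\ell\ge m/(4b)$.

Suppose that one of the points in the statement is an $\eps$-solution. For the stretched funnel, some rescaled iterate then has $\hat f\le1$. For the gated chain, some iterate has $z_{\ge N}\ne0$. By Lemma \ref{need},
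\begin{equation}\label{many}
[1,T+1)\text{ contains $Q$ disjoint passages, where }QA\ge cK .
\end{equation}
Lemma \ref{key} now gives
\[
bT\ge\frac{bQA\nu\ell}8\ge\frac{QA\rho_0\sqrt m}{32}\ge cK\min\{\rho^2,\sqrt n\rho\}.\qedhere
\]
\end{proof}

For comparison with earlier work, we restate two cases as convergence rates.

\begin{corollary}\label{rates}
Let $b=1$ and $n\ge2$. If $T\ge\max\{\sigma^2/(L\Delta),L\Delta/\sigma^2\}$, there is a problem in the class NC on which every run satisfies
\[
\min_{t\le T+1}\|\nabla f(x_t)\|^2\ge c\min\Big\{\sigma\sqrt{\frac{L\Delta}T},\ \Big(\frac{\sqrt nL\Delta\sigma}T\Big)^{2/3}\Big\}.
\]
If $T\ge L/\mu\ge C$, there is a problem in the class SC, for a suitable $\Delta$, on which every run with step sizes in $[0,1/\mu]$ satisfies
\[
\min_{t\le T+1}f(x_t)-f^*\ge c\min\Big\{\frac{\sigma^2}{\mu T},\ \frac{nL\sigma^2}{\mu^2T^2}\Big\}.
\]
\end{corollary}

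\begin{proof}
Let $\eps^2$ in the first case, and $\eps$ in the second, be the right-hand side with a sufficiently small constant. Then the hypotheses of Theorem \ref{main} hold and (\ref{bound}) fails.
\end{proof}

Next we allow momentum. Fix $\beta\in[0,1)$ and consider
\begin{equation}\label{momrun}
x_{t+1}=x_t-\eta_t\sum_{k\le t}\alpha_{t,k}g_k,\qquad\alpha_{t,k}\ge0,\quad\sum_{k\le t}\alpha_{t,k}=1,\quad\sum_{k\le t-j}\alpha_{t,k}\le\beta^j\ \ (j\ge1),
\end{equation}
with $\eta_t\ge0$ and $g_k$ as in (\ref{run}). Let $v_t=\beta v_{t-1}+g_t$, $v_0=0$, be the usual momentum buffer. Steps along $v_t$, and Nesterov steps along $g_t+\beta v_t$, have the form (\ref{momrun}) once a positive factor is absorbed into $\eta_t$.

\begin{corollary}\label{mom}
Let $j_0$ be the least positive integer with $\beta^{j_0}\le1/12$, and let $n\ge2bj_0$. In the classes NC and C, Theorem \ref{main} holds for all sequences (\ref{momrun}), with constants that depend only on $\beta$.
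\end{corollary}

\begin{proof}
Repeat the proof of Theorem \ref{main} with $\delta=(1-\beta)/600$. For $C$ large we have $m\ge2bj_0$. Since $\lambda=0$, the recursion (\ref{rec}) holds with $p_k$ and $d_k$ replaced by their $\alpha$-averages. The averaged $p_k$ is at most $2\delta$. The current gradient has weight at least $1-\beta$. So if $\|y_k\|>2(w_k)_++2$, the averaged $p_k$ is at most $-(1-\beta)/3+2\delta\le-150\delta$. This is (P1).

Put $\ell=\lfloor m/(2bj_0)\rfloor$. An interval of at most $\ell$ steps, together with the $j_0-1$ preceding steps, uses at most $b\ell j_0\le m/2$ groups. Choose $v$ as in (\ref{sign}) for $m/2$ groups that include them. In the interval, the averaged $d_k$ satisfies
\[
\langle v,d_k\rangle\ge\frac{11}{12}\cdot\frac\nu2-\frac\nu{12}-2\ge\frac\nu4,
\]
and at all times $\langle v,d_k\rangle\ge-\nu-2$. This is (P2), so Lemma \ref{key} applies. For $\lambda=0$, the proof of Lemma \ref{need} uses only that each direction is a convex combination of component gradients at the current and earlier iterates. Hence (\ref{many}) holds too, and the final computation loses only a factor $j_0$.
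\end{proof}

\subsection{Lower bound for schedules}
When $n<\rho^2$, Theorem \ref{main} leaves room for a gain over $K\rho^2$. The next theorem shows that a schedule cannot realize this gain under sampling with replacement.

We use the Kolmogorov--Rogozin inequality \cite{rogozin}. Write $\mathcal Q(X,a)=\sup_x\Prob[x\le X\le x+a]$. If the real random variables $X_l$ are independent and $0<a_l\le a$, then
\begin{equation}\label{KR}
\mathcal Q\Big(\sum_lX_l,\,a\Big)\le Ca\Big(\sum_la_l^2\big(1-\mathcal Q(X_l,a_l)\big)\Big)^{-1/2}.
\end{equation}

\begin{theorem}\label{sched}
There is an absolute constant $C$ with the following property. Fix one of the four classes and any $n\ge2$. Suppose that $K,\rho\ge C$, and that $\Delta\ge C\eps$ in the classes SC and PL. Then there is a problem satisfying Assumptions 1--3 such that
\[
\Prob\big[\text{one of }x_1,\dots,x_{T+1}\text{ is an $\eps$-solution}\big]\le\frac{CT}{K\rho^2}
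\]
for every $T$ and every run with $b=1$ in which the indices $i_t$ are independent and uniform, and the sequence $(\eta_t)$ is independent of $(i_t)$.
\end{theorem}

\begin{proof}
Use the problems from the proof of Theorem \ref{main}, but with $m=2$. Then $\ell=1$, $\nu\asymp\rho$, and success still implies (\ref{many}). We work with the rescaled run. By conditioning, we may assume that the step sizes are deterministic.

Put $\bar\eta_k=\min\{\eta_k,80R/\nu\}$. For $C$ large, $\bar\eta_k\le10^{-3}$. Divide the steps into the deterministic \emph{cells}
\[
I_j=\{k\le T:\ j\le\eta_1+\dots+\eta_{k-1}<j+1\},\qquad j=0,1,\dots
\]
Each cell satisfies $\sum_{k\in I_j}\bar\eta_k\le2$. Let
\[
Y_j=\sum_{k\in I_j}\bar\eta_k\mathbf 1\{\|y_k\|\le100R\},
\]
and call the cell \emph{heavy} if $Y_j\ge1/100$.

\emph{Step 1: every passage contains at least $A$ heavy cells.}
Take $J=[r,t)$ and $S$ from Lemma \ref{key}, and apply (\ref{keyineq}) to the partition into single steps. Let $J'=\{k\in J:P_k\ge1/10\}$, which is a final segment of $J$.

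Suppose that $J'\ne J$. Then $\lambda>0$, and (\ref{disc}) gives $S=(1-P_r)/\lambda\ge0.9/\lambda$. The indices of $J\setminus J'$ other than the last one have $\sum\tilde\eta_k\le0.1/\lambda\le S/9$. Hence $J\setminus J'$ contributes at most $S/9+1\le S/6$ to (\ref{keyineq}). So in all cases $J'$ contributes at least $S/3$.

For $k\in J'$ we have $\tilde\eta_k\le\eta_k\le10\tilde\eta_k$, and $\|y_k\|\le100R$ if $k$ is near. Thus $J'$ meets at most $10S+2\le11S$ cells, and their values $Y_j$ sum to at least $S/3$. The cells that are not heavy contribute at most $0.11S$, and a heavy cell contributes at most $2$. Therefore $J'$ meets at least $S/10\ge A+2$ heavy cells. All but two of them lie inside $J'$.

\emph{Step 2: $\Prob[I_j\text{ is heavy}]\le C|I_j|/\nu^2$.}
Let $k<k'$ belong to $I_j$, so that $\sum_{l\in[k,k')}\eta_l<1$. Put $\Pi_l=\prod_{i\in[l,k')}(1-\lambda\eta_i)\in[\frac12,1]$. By (\ref{rec}),
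\[
y_{k'}=\Pi_ky_k-\sum_{l\in[k,k')}\Pi_{l+1}\eta_ld_l,\qquad\text{where }\|d_l-\xi_{i_l}\|\le2 .
\]
Let $v=(1,-1)/\sqrt2$ and $X_l=\Pi_{l+1}\eta_l\langle v,\xi_{i_l}\rangle$. If $\|y_k\|$ and $\|y_{k'}\|$ are both at most $100R$, then the event
\[
E_{k,k'}=\Big\{\Big|\sum_{l\in[k,k')}X_l\Big|\le201R\Big\}
\]
occurs. This event depends only on $i_k,\dots,i_{k'-1}$.

Call $(k,k')$ \emph{separated} if $\sum_{l\in[k,k')}\bar\eta_l\ge10^{-3}$. By (\ref{sign}), each $X_l$ with $\eta_l>0$ takes two values at distance at least $\eta_l\nu/2$, each with probability at most $2/3$. Apply (\ref{KR}) to these variables with $a=402R$ and $a_l=\bar\eta_l\nu/4\le20R$. For a separated pair, the Cauchy--Schwarz inequality then gives
\[
\Prob[E_{k,k'}]\le\frac C\nu\Big(\sum_{l\in[k,k')}\bar\eta_l^2\Big)^{-1/2}\le\frac{C\sqrt{|I_j|}}\nu .
\]

If $I_j$ is heavy, the indices counted in $Y_j$ can be split greedily into five consecutive sets, each of $\bar\eta$-weight at least $10^{-3}$. Take $k,k',k''$ from the first, third and fifth sets. Then $(k,k')$ and $(k',k'')$ are separated, and $E_{k,k'}$ and $E_{k',k''}$ occur. Hence
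\[
10^{-9}\,\mathbf 1\{I_j\text{ is heavy}\}\le\sum\bar\eta_k\bar\eta_{k'}\bar\eta_{k''}\mathbf 1_{E_{k,k'}}\mathbf 1_{E_{k',k''}},
\]
where the sum is over all $k<k'<k''$ in $I_j$ for which both pairs are separated. The two events are independent, and the weights sum to at most $8$. Taking expectations proves Step 2.

By Step 2, the expected number of heavy cells is at most $CT/\rho^2$. By (\ref{many}) and Step 1, success requires at least $cK$ heavy cells. Markov's inequality completes the proof.
\end{proof}

\section{Comparison with Existing Methods}
The lower bounds quantify over all step sizes, so our comparison is analytical and we report no experiments.

\subsection{Methods}
The study in \cite{source} involves constant, $1/t$, $1/\sqrt t$, cosine, logarithmic and stagewise step sizes, ReduceLROnPlateau, the Armijo line search and Adam. All of these except Adam multiply a mini-batch gradient, or a momentum buffer, by a nonnegative scalar. In the classes NC and C they are therefore covered by Theorem \ref{main} or Corollary \ref{mom}, however their step sizes are tuned. The same holds for Polyak step sizes, norm clipping, normalization and learned schedules. Each may be combined with importance sampling or with any selection and ordering of the data.

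The results do not cover coordinate-wise step sizes, negative step sizes, momentum that tends to one with the accuracy, or momentum weights outside (\ref{momrun}). In the classes C and SC they concern the iterates and not averages of iterates. We have not optimized the constants. The bounds describe worst-case orders and do not rank step sizes on a particular dataset.

\subsection{Results and Discussion}
The theorems have the following consequences.
\begin{itemize}
\item The $O(1/\sqrt T)$ rate of \cite{source} is optimal among sample-independent schedules under sampling with replacement. This is so even for two components and a schedule tuned to the objective. When $n\ge\rho^2$, it is optimal among all nonnegative step sizes and all sample orders.
\item When $n\le\rho^2$, the complexity of random reshuffling in the class NC \cite{mish} is optimal among all runs. In particular, no choice of nonnegative step sizes and samples reproduces the $\eps^{-2}$ dependence of variance reduction \cite{spider}.
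\item For arbitrary permutations and a constant step size, Cha et al.\ \cite{cha} proved the bound $\Omega(L\sigma^2/(\mu^2T^2))$ in the strongly convex case, including for weighted averages of end-of-epoch iterates. For $T\ge nL/\mu$, our bound on the iterates in Corollary \ref{rates} is larger by a factor $n$ and allows all varying step sizes in $[0,1/\mu]$. It is consistent with the guarantee for GraB \cite{grab}, which contains a herding constant. For the vectors (\ref{noise}) with $m=n$, that constant is of order $\sqrt n$.
\item Long steps accelerate gradient descent on smooth convex functions \cite{silver}. Theorem \ref{main} with $n=2$ and $\sigma^2=CL\eps$ shows that single-sample SGD can already need $\Omega(LD^2/\eps)$ steps at this small noise level, in dimension three, whatever nonnegative steps and order are used.
\end{itemize}

\section{Conclusion}
We determined the worst-case limit of nonnegative step sizes for single-sample SGD on smooth finite sums, in the regime where $K$ and $\rho$ are large. Sample-independent schedules with sampling with replacement need order $K\rho^2$ steps. Full knowledge of the objective and full control of the samples reduce this only to $K\min\{\rho^2,\sqrt n\rho\}$. A capped logarithmic step size with warm restarts attains both orders. In the strongly convex and PL cases, the lower bounds assume $\eta_t\le1/\mu$ and the upper bounds contain the additional term $K\ln(\Delta/\eps)$.

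We do not know whether the restriction $\eta_t\le1/\mu$ can be removed, or whether negative step sizes change the complexity. The proof of Lemma \ref{key} uses both the upper limit and the sign.

\subsection*{Appendix A}

\begin{proof}[Proof of Lemma \ref{hprop}]
The function $h$ is the conjugate of a closed $1$-strongly convex function. Hence it is convex and differentiable, and its gradient is the maximizer in (\ref{funnel}). This maximizer is the projection of $u$ onto $\mathcal B$. With $\theta=1-\delta$,
\[
\nabla h(w,y)=\frac{(w+\theta,y)}{\max\{1,\|(w+\theta,y)\|\}}-(\theta,0).
\]
This formula gives the Lipschitz property, the bound $\|\nabla h\|\le2$ and (a). If $\|y\|>2w_++2$, then $\partial_wh\le(w_++1)/\|y\|-\theta\le\frac12-\theta\le-\frac13$, which is (b).

The set $\mathcal B$ contains the ball of radius $\delta$ about $0$. Therefore $h\ge0=h(0)$ and $h(u)\ge\delta\|u\|-\delta^2/2$. This gives the first part of (c). If $u\in\mathcal B$, then $h(u)=\|u\|^2/2\le2$. So if $h(u)>2$, the gradient lies on the boundary of $\mathcal B$ and has norm at least $\delta$.
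\end{proof}

\begin{proof}[Proof of Lemma \ref{fprop}]
The stretched funnel has a $2$-Lipschitz gradient, is nonnegative and vanishes at $0$. We turn to the gated chain.

\emph{The function $F$.} We have
\begin{equation}\label{dF}
-\partial_jF(z)=\Psi(z_{j-1})\Phi'(z_j)+\Psi'(z_j)\Phi(z_{j+1})+(z_j)_-,
\end{equation}
where the middle term is absent for $j=2N$. This is a Lipschitz function of at most three neighboring coordinates. So $\nabla F$ is Lipschitz with an absolute constant. All terms in (\ref{dF}) are nonnegative, so $\|\nabla F\|^2\ge\sum_j(z_j)_-^2$ and
\begin{equation}\label{Fup}
0\le F\le18N+\tfrac12\|\nabla F\|^2 .
\end{equation}
If some coordinate is less than $1$, the first such coordinate satisfies $-\partial_jF\ge\Phi'(z_j)+(z_j)_-\ge1$, and hence $\|\nabla F\|\ge1$. If all coordinates are at least $1$, then $F=\frac12\sum_j(2-z_j)_+^2=\frac12\|\nabla F\|^2$. In both cases
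\begin{equation}\label{FPL}
F\le19N\|\nabla F\|^2 .
\end{equation}

\emph{The function $B$.} Let $B_j$ be the $j$-th term of the sum in $B$. The factor $1-\Psi(2\|z_{\ge j}\|)$ equals $1$ for $\|z_{\ge j}\|\le\frac14$ and $0$ for $\|z_{\ge j}\|\ge\frac12$. Hence $|B_j|\le1$, and $\nabla B_j$ is bounded and Lipschitz with absolute constants. Both $B_j$ and $\nabla B_j$ vanish outside
\[
U_j=\{z:\ z_{j-1}>\tfrac12,\ \|z_{\ge j}\|<\tfrac12\}.
\]
These sets are disjoint, because $z\in U_k$ with $k>j$ implies $\|z_{\ge j}\|\ge z_{k-1}>\frac12$. Thus at most one term is active at a point, and at most two are active at a pair of points. It follows that $0\le B\le2$, and that $\nabla B$ is bounded and Lipschitz with absolute constants.

The function $\Psi(h/8)$ is also bounded, with a bounded and Lipschitz gradient. So $\nabla\hat f$ is Lipschitz with an absolute constant. All terms of (\ref{chain}) are nonnegative, and they vanish at $z=(2,\dots,2)$, $u=0$.

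(a) The formula holds with $a=1+\Psi'(h/8)B/8\in[1,2]$. Convexity gives $\langle\nabla h(u),u\rangle\ge h(u)\ge0$, and therefore
\begin{equation}\label{du}
\|\nabla_u\hat f\|^2\ge\|\nabla h\|^2+2\lambda\Big(h+\frac\lambda2\|u\|^2\Big).
\end{equation}

(b) We have $\hat f(0)=F(0)\le18N$. Let $z_{\ge N}=0$. Each of the last $N+1$ terms of $F$ is at least $9-\Phi(0)=2$, so $\hat f>2N$. If $h\le4$, then $\|\nabla_z\hat f\|=\|\nabla F\|\ge1$. If $h>4$, then $\|\nabla_u\hat f\|\ge\delta$ by (\ref{du}) and Lemma \ref{hprop}(c).

(c) By (\ref{du}), it suffices to find $C_1$ such that
\[
F+\Psi(h/8)B\le\tfrac12C_1N\big(\|\nabla_z\hat f\|^2+\|\nabla h\|^2\big).
\]
For $h\le4$ this follows from (\ref{FPL}). For $h>4$ we have $\|\nabla h\|\ge\delta$, and by (\ref{Fup}) the left-hand side is at most $18N+2+\|\nabla_z\hat f\|^2+\sup\|\nabla B\|^2$. So a suitable $C_1$ depending only on $\delta$ exists.

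(d) Let $z_{\ge j}=0$. By (\ref{dF}) and $\Phi'(0)=2$, we have $\partial_jF=-2\Psi(z_{j-1})$ and $\partial_lF=0$ for $l>j$. For $k<j\le l$, the term $B_k$ is even in $z_l$, so $\partial_lB_k=0$. For $k>j$, the term $B_k$ vanishes near $z$. Finally, $B_j=2z_j\Psi(z_{j-1})$ near $z$. Thus $\partial_jB=2\Psi(z_{j-1})$ and $\partial_lB=0$ for $l>j$, which gives (d).

(e) This follows from (\ref{dF}) and the bound on $\nabla B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{round}]
For $\omega=1$, smoothness gives
\[
\E f(x^+)\le f(x)-\gamma\|\nabla f(x)\|^2+\tfrac{L\gamma^2}2\big(\|\nabla f(x)\|^2+\sigma^2\big).
\]
In the convex case, the inequality $\|\nabla f\|^2\le2L(f-f^*)$ gives
\[
\E\|x^+-x^*\|^2\le\|x-x^*\|^2-2\gamma(1-L\gamma)(f(x)-f^*)+\gamma^2\sigma^2 .
\]
Both claims follow.

For $\omega=n$ we follow \cite{mish}. Let $\phi_0,\dots,\phi_{n-1}$ be the permuted components, and let $x=x^0,\dots,x^n=x^+$ be the iterates. At a fixed point, the sum of $\nabla\phi_j-\nabla f$ over a fixed set of positions has second moment at most $n\sigma^2$. Hence $W=\frac1n\sum_{j<n}\E\|x^j-x\|^2$ satisfies
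\[
W\le3\gamma^2\big(n^2L^2W+n^2\|\nabla f(x)\|^2+n\sigma^2\big).
\]
Since $\gamma nL\le\frac14$, this implies $L^2W\le\frac14\|\nabla f(x)\|^2+4\mathcal N(\gamma)$. Write $x^+=x-\gamma n(\nabla f(x)+\zeta)$. Then $\E\|\zeta\|^2\le L^2W$, and smoothness gives $f(x^+)\le f(x)-\frac{\gamma n}2(\|\nabla f(x)\|^2-\|\zeta\|^2)$. This proves the first claim.

For convex components put $H_j=\|\nabla\phi_j(x^j)-\nabla\phi_j(x^*)\|^2$. Convexity and smoothness give
\[
\langle\nabla\phi_j(x^j),x^+-x^*\rangle\ge\phi_j(x^+)-\phi_j(x^*)+\frac{H_j}{2L}-\frac L2\|x^+-x^j\|^2 .
\]
Also $\E\|x^+-x^j\|^2\le2\gamma^2n\sum_k\E H_k+2\gamma^2n\sigma^2$. After summing over $j$, the terms $H_k$ have the coefficient $\frac1{2L}-L\gamma^2n^2\ge0$. Therefore
\[
\|x-x^*\|^2-\E\|x^+-x^*\|^2\ge2\gamma\sum_j\E\langle\nabla\phi_j(x^j),x^+-x^*\rangle\ge2\gamma n\,\E[f(x^+)-f^*]-2L\gamma^3n^2\sigma^2 .\qedhere
\]
\end{proof}

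\begin{proof}[Proof of Lemma \ref{dyn}]
The recursion holds with
\[
p_k=a_k\partial_wh(u_k),\qquad d_k=a_k\nabla_yh(u_k)+\sum_i\pi_{k,i}\xi_i .
\]
Here $a_k=1$ for the stretched funnel, and $a_k\in[1,2]$ for the gated chain by Lemma \ref{fprop}(a). Property (P1) follows from Lemma \ref{hprop}(a),(b) and $150\delta\le\frac13$.

An interval $I$ of at most $\ell$ steps uses at most $m/2$ groups. Choose $v$ as in (\ref{sign}) for $m/2$ groups that include them. Then $\langle v,d_k\rangle\ge\nu/2-2\ge\nu/4$ for $k\in I$, and $\langle v,d_k\rangle\ge-\nu-2\ge-5\nu/4$ for all $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{need}]
\emph{Stretched funnel.} Since $h(u_t)\le1$, we have $\|u_t\|\le R$, and in particular $t>1$. Also $\tilde w_1=10RP_1\ge0$. If $P_1>\frac12$, then $\tilde w_1>4R$. Otherwise $\lambda>0$, and (\ref{disc}) and (\ref{standing}) give $\sum_k\tilde\eta_k=(1-P_1)/\lambda\ge1/(2\lambda)\ge AR/\delta$.

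\emph{Gated chain.} The components and $\hat f$ have the same gradient in $z$. Let $t_j$ be the first time at which $\nabla_z\hat f$ has a nonzero entry of index at least $j$. By hypothesis, $t_N<t$. Up to and including time $t_j$, we have $z_{\ge j}=0$. By Lemma \ref{fprop}(d), at time $t_j$ we have $h(u)<8$ and $z_{j-1}>\frac12$, and all entries of $\nabla_z\hat f$ beyond the $j$-th vanish. Thus $t_1<\dots<t_N$ and $\|u_{t_j}\|\le R$.

Between the times $t_j$ and $t_{j+1}$, the coordinate $z_j$ moves from $0$ to a value above $\frac12$. Until $|z_j|$ first exceeds $\frac12$, every gradient computed so far has $j$-th entry at most $G$ in absolute value, by Lemma \ref{fprop}(e). Hence $\sum_{k\in[t_j,t_{j+1})}\eta_k\ge1/(2G)$.

On an interval $[t_j,t_{j+q})$ we therefore have $\sum_k\eta_k\ge2R/\delta$. If $\lambda=0$, this sum equals $\sum_k\tilde\eta_k$. If $\lambda>0$, then $2\lambda R/\delta\le1$ and
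\[
\sum_k\tilde\eta_k=\frac{1-P_{t_j}}\lambda\ge\frac{1-e^{-2\lambda R/\delta}}\lambda\ge\frac R\delta .
\]
Since also $\tilde w_{t_j}\ge-R$ and $\|u_{t_{j+q}}\|\le R$, the interval is a passage. Taking $j=1,1+q,1+2q,\dots$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Write $S(k,k')=\sum_{j\in[k,k')}\tilde\eta_j$. If $\|\tilde y_k\|>2(\tilde w_k)_++2$, then $0<P_k\le1$ and $\|y_k\|>2(w_k)_++2$. So (P1) also holds with $\tilde u_k$ in place of $u_k$.

Let $s\le k_1\le k_2\le k_3\le t$ with $k_2-k_1\le\ell$, and take $v$ from (P2) for $[k_1,k_2)$. By (\ref{disc}),
\[
\langle v,\tilde y_{k_1}-\tilde y_{k_3}\rangle\ge\frac\nu4S(k_1,k_2)-\frac{5\nu}4S(k_2,k_3).
\]
Consequently,
\begin{equation}\label{return}
S(k_1,k_2)\le\frac4\nu\big(\|\tilde y_{k_1}\|+\|\tilde y_{k_3}\|\big)+5S(k_2,k_3).
\end{equation}

\emph{Step 1: little weight is spent at far indices.}
Let $r\ge s$ be the smallest index such that $\tilde w_k\le4R$ for all $r\le k\le t$. It exists because $\tilde w_t=w_t\le R$. Let $J=[r,t)$ and $S=S(r,t)$, and let $S_{\rm far}$ be the part of $S$ that comes from far indices. A far index $k\in J$ has $\|\tilde y_k\|>10R\ge2(\tilde w_k)_++2$. So (P1) gives
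\begin{equation}\label{drift}
A(\tilde w_t-\tilde w_r)\ge150\delta S_{\rm far}-2\delta S .
\end{equation}
We claim that
\begin{equation}\label{claim}
AR+150\delta S_{\rm far}\le12\delta S .
\end{equation}

Suppose first that $r=s$. Then $\tilde w_s\le4R$, so the definition of a passage gives $AR\le\delta S$. The left-hand side of (\ref{drift}) is at most $2AR$. Hence $AR+150\delta S_{\rm far}\le3AR+2\delta S\le5\delta S$.

Suppose next that $r>s$, and put $\tau=r-1$. Then $\tilde w_\tau>4R\ge\tilde w_r$, so $p_\tau>0$. By (P1), $\|\tilde y_\tau\|\le2\tilde w_\tau+2$. Applying (\ref{return}) to $(\tau,r,t)$ and using $\nu\ge16$, we obtain
\[
\tilde\eta_\tau\le\tfrac14(2\tilde w_\tau+2+R)+5S\le\tilde w_\tau+5S .
\]
Since $A\ge1$, it follows that
\[
A\tilde w_r\ge A\tilde w_\tau-2\delta\tilde\eta_\tau\ge(A-2\delta)\tilde w_\tau-10\delta S\ge2AR-10\delta S .
\]
Together with (\ref{drift}) and $\tilde w_t\le R$, this proves (\ref{claim}).

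From (\ref{claim}) we get $S\ge AR/(12\delta)\ge50AR$ and $S_{\rm far}\le S/12$.

\emph{Step 2: weight at near indices accumulates slowly.}
For $I\in\mathcal I$, let $S_I$ be the sum of $\tilde\eta_k$ over the near indices of $I$. Suppose that $I$ contains a near index. Let $k_1$ be its first near index and $k_2-1$ its last. Let $k_3\ge k_2$ be the next near index, which exists because $t$ is near. By (\ref{return}),
\[
S_I\le S(k_1,k_2)\le\frac{80R}\nu+5S(k_2,k_3),
\qquad\text{so}\qquad
\min\Big\{S_I,\frac{80R}\nu\Big\}\ge S_I-5S(k_2,k_3).
\]
The interval $[k_2,k_3)$ is the maximal string of far indices that directly follows the near index $k_2-1$. These strings lie in $J$ and are disjoint for different $I$. Summing over $I$ gives
\[
\sum_{I\in\mathcal I}\min\Big\{S_I,\frac{80R}\nu\Big\}\ge(S-S_{\rm far})-5S_{\rm far}\ge\frac S2,
\]
which is (\ref{keyineq}).

Finally, partition $J$ into $M=\lceil|J|/\ell\rceil$ intervals of at most $\ell$ steps. Then $80RM/\nu\ge25AR$, so $M\ge A\nu/4\ge4$. Hence $t-s\ge|J|\ge(M-1)\ell\ge A\nu\ell/8$.
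\end{proof}

\begin{thebibliography}{99}
\bibitem{robbins} H. Robbins and S. Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22, 1951.
\bibitem{smith} L. N. Smith. Cyclical learning rates for training neural networks. In \emph{WACV}, 2017.
\bibitem{sgdr} I. Loshchilov and F. Hutter. SGDR: Stochastic gradient descent with warm restarts. In \emph{ICLR}, 2017.
\bibitem{li} X. Li, Z. Zhuang and F. Orabona. A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. In \emph{ICML}, 2021.
\bibitem{wang} X. Wang, S. Magn\'usson and M. Johansson. On the convergence of step decay step-size for stochastic optimization. In \emph{NeurIPS}, 2021.
\bibitem{vaswani} S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel and S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. In \emph{NeurIPS}, 2019.
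\bibitem{ghadimi} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23, 2013.
\bibitem{source} M. Soheil Shamaee, S. Fathi Hafshejani and Z. Saeidian. New logarithmic step size for stochastic gradient descent. arXiv:2404.01257, 2024.
\bibitem{drori} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem{ma} J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
\bibitem{nguyen} P. H. Nguyen, L. M. Nguyen and M. van Dijk. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. In \emph{NeurIPS}, 2019.
\bibitem{grimmer} B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
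\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{mish} K. Mishchenko, A. Khaled and P. Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020. arXiv:2006.05988.
\bibitem{safran} I. Safran and O. Shamir. How good is SGD with random shuffling? In \emph{COLT}, 2020.
\bibitem{rajput20} S. Rajput, A. Gupta and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. In \emph{ICML}, 2020.
\bibitem{cha} J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. In \emph{ICML}, 2023.
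\bibitem{liu} Z. Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406, 2026.
\bibitem{rajput22} S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: Is random optimal? In \emph{ICLR}, 2022.
\bibitem{rrsurvey} Random reshuffling: General analysis and improved rates. arXiv:2612.42798.
\bibitem{ahn} K. Ahn, C. Yun and S. Sra. SGD with shuffling: Optimal rates without component convexity and large epoch requirements. In \emph{NeurIPS}, 2020.
\bibitem{woodworth} B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir and N. Srebro. Is local SGD better than minibatch SGD? In \emph{ICML}, 2020.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{yue} P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak--\L{}ojasiewicz functions. In \emph{COLT}, 2023.
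\bibitem{rogozin} B. A. Rogozin. On the increase of dispersion of sums of independent random variables. \emph{Theory of Probability and Its Applications}, 6, 1961.
\bibitem{grab} Y. Lu, W. Guo and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. In \emph{NeurIPS}, 2022.
\bibitem{silver} J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, 2023.
\end{thebibliography}

\end{document}
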